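# Discrete Radial Boolean Models under Heavy Overlap: The Image Size Needed to Test the Size Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a binary image must be before two stationary discrete radial Boolean models can be told apart. The models share a two-dimensional convex structuring element and have fixed, finitely supported size distributions. The overlap parameter $t$ tends to infinity, and the resolution grows faster than $t$. We prove a lower bound for all decision rules, and a matching upper bound. In units of the grain size, the critical image area is $e^{(c+o(1))t}$, where $c$ is given by a minimization over sets of at most three points. If the models agree in intensity, mean radius and mean squared radius, then $A<c<2A$, where $e^{-At}$ is asymptotically the uncovered fraction. If, in addition, the structuring element is centrally symmetric, we find the exact order of the critical area: $t^{-2}e^{ct}$ for parallelograms, and $t^{-1}e^{ct}$ for all other shapes.

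**Keywords:** Discrete Random Sets, Boolean Model, Hypothesis Testing, Lower Bounds, Mathematical Morphology

## 1 Introduction

The grains of a Boolean random set hide one another, and this is the main obstacle to inferring their sizes. Sidiropoulos, Baras and Berenstein [14, 15] introduced the *Discrete Radial Boolean Random Set* (DRBRS), whose grains are iterated dilations of a convex structuring element. They proposed a rule, based on the morphological skeleton, for deciding between two such models. The rule is exact Maximum Likelihood when the grains are separated, and they report good simulation results under substantial overlap. We determine how far any rule can go as the overlap increases.

Let the mean number of grains over a pixel be about $At$, with $t$ large and the holes many pixels wide. We assume that germs also fall outside the image, so that coverage does not thin out at its border. Holes begin to appear when the image area, in units of the grain size, reaches about $e^{At}$. On the exponential scale, this area suffices for three parameters: the intensity and the first two moments of the radius. If two models agree in these three, they cannot be distinguished until the area reaches $e^{(c+o(1))t}$, for an explicit $c>A$ (Theorem 2). In between, the image shows exponentially many holes, yet even the exact likelihood ratio test does asymptotically no better than guessing. For centrally symmetric structuring elements we also find the polynomial factor (Theorem 3).

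Earlier work on inference, such as the tangent point method [11], estimators of the radius distribution of balls [6], and approximate likelihoods for discrete models [4], concerns a fixed model. High intensities have been studied through the coverage probability [7] and the number and shape of the holes [1, 3]. It is also known that small pixel configurations measure intrinsic volumes [16], which suggests the special role of the three parameters. We are not aware of an earlier lower bound, in this regime, for rules that may use the whole image.

We first bound the distance between two Boolean models in general, then study the geometry of the DRBRS, and finally combine the two.

## 2 A stability bound for the inverse problem

**Definition 1** A **grain system** is a family of finite sets $G\subset\mathbb Z^2$ with weights $\mu(G)\ge0$, each pixel lying in finitely many of them. Each grain is present with probability $1-e^{-\mu(G)}$, independently of the others, and $X$ is the union of the grains present. We observe the vacant set $V=B\setminus X$ in a finite window $B$. The generating functional is
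$$Q(K)=\Pr(X\cap K=\emptyset)=\exp\Big(-\sum_{G\cap K\ne\emptyset}\mu(G)\Big).$$

Consider two weightings $\mu_0,\mu_1$ of the same grains. Let $D$ be the total variation distance between the two laws of $V$. The smallest possible sum of the two error probabilities of a test is $1-D$.

**Definition 2** For a finite pixel set $W$, put
$$w_W(T)=\sum_{G:\,G\cap W=T}(\mu_1-\mu_0)(G),\qquad \Lambda(W)=\sum_{\emptyset\ne T\subseteq W}|w_W(T)|.$$

**Lemma 1** *The following are equivalent:*

(a) $\Lambda(W)=0$;

(b) $\sum_{G\supseteq S}(\mu_1-\mu_0)(G)=0$ *for all nonempty* $S\subseteq W$;

(c) $Q_0(K)=Q_1(K)$ *for all* $K\subseteq W$.

**Proof:** Call the sum in (b) $I(S)$. Then
$$I(S)=\sum_{S\subseteq T\subseteq W}w_W(T),\qquad \log\frac{Q_0(K)}{Q_1(K)}=\sum_{\emptyset\ne S\subseteq K}(-1)^{|S|-1}I(S).$$
Both systems are triangular, with diagonal entries $\pm1$. $\square$

**Theorem 1** *Partition $B$ into blocks. For a block $\beta$, let $\beta^+$ be the union of $\beta$ and all grains that meet it. Let $E_s$ denote expectation under the weights $(1-s)\mu_0+s\mu_1$. Then*
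$$D\le\sum_\beta\int_0^1E_s\,\Lambda(V\cap\beta^+)\,ds.$$

**Proof:** Let $f$ map the subsets of $B$ into $[0,1]$. Conditioning on the presence of $G$ gives
$$\frac{\partial}{\partial\mu(G)}Ef(V)=E\,[f(V\setminus G)-f(V)].$$
Group the grains by their trace on $V$. Then
$$\Big|\frac{d}{ds}E_sf(V)\Big|=\Big|E_s\sum_{\emptyset\ne T\subseteq V}w_V(T)\,[f(V\setminus T)-f(V)]\Big|\le E_s\Lambda(V).$$
Every nonempty $T\subseteq V$ meets some block $\beta$. A grain that contains $T$ lies in $\beta^+$, so it has the same trace on $V$ as on $V\cap\beta^+$. Hence $\Lambda(V)\le\sum_\beta\Lambda(V\cap\beta^+)$. Now integrate over $s$. $\square$

Theorem 1 of [14] recovers the law from $Q$ by Möbius inversion. The bound above is a quantitative counterpart for Boolean models: the generating functionals need only agree on sets that are locally likely to be vacant. The derivative formula is the Margulis–Russo formula; see [8, 12] for its Poisson form.

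## 3 The DRBRS under heavy overlap

Let $P$ be a convex lattice polygon of positive area that contains the origin, and let $H=P\cap\mathbb Z^2$ be the structuring element. Its $k$-fold dilation is $kH=kP\cap\mathbb Z^2$, as one sees by cutting $P$ into lattice triangles of area $1/2$.

**Definition 3** Let $\nu=(\nu(1),\dots,\nu(\bar R))$ be a nonzero vector of nonnegative weights, and put $M_k(\nu)=\sum_r r^k\nu(r)$. The **$\nu$-model** with overlap $t$ and integer resolution $n$ is the grain system with
$$\mu(z+rnH)=t\nu(r)/n^2,\qquad z\in\mathbb Z^2,\quad 1\le r\le\bar R.$$
The window $B$ is a square made of $N$ blocks of $n\times n$ pixels.

Only the largest grain present at a site matters. This is therefore a DRBRS of constant intensity $1-\exp(-tM_0/n^2)$. Unlike [14], we allow germs outside the window.

**Standing assumptions.** The polygon $P$ and the weights are fixed, while
$$t\to\infty,\qquad n/t\to\infty.$$
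The number $N$ may vary arbitrarily. In this limit the radius equals $rn$ with probability tending to $\nu(r)/M_0$. The letters $C,\gamma$ denote positive constants that may change from line to line. They do not depend on $t$, $n$, $N$, or the parameter $s$ of Theorem 1.

For a nonempty finite $F\subset\mathbb R^2$ define
$$U_\nu(F)=\sum_r\nu(r)\operatorname{area}(F-rP),\qquad A(\nu)=U_\nu(\{0\})=M_2(\nu)\operatorname{area}P.$$
The functional $U_\nu$ is linear in $\nu$, increasing in $F$, and Lipschitz in each point of $F$. A convex set of diameter $O(n)$ contains its area plus $O(n)$ lattice points. By inclusion–exclusion, pixel sets $K$ of bounded cardinality therefore satisfy
$$\log Q(K)=-t\,U_\nu(K/n)+O(t/n).\tag{1}$$

**Lemma 2** *Let $|F|\le3$. The probability that there is a vacant pixel within distance $n/t$ of $nx$ for every $x\in F$ is at most $Ce^{-tU_\nu(F)}$.*

**Proof:** On this event, no polygon $z+rnP$ of a present grain contains one of the discs in question. Let $P_r$ be the inner parallel set of $rP$ at distance $1/t$. The excluded germs are the lattice points of $n(F-P_r)$. Since $rP\setminus P_r$ has area $O(1/t)$, there are at least $n^2[\operatorname{area}(F-rP)-O(1/t)]$ of them. $\square$

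We recall some standard facts about polygons [13]. Let $u_j$ be the outer unit normals of $P$ in cyclic order. Write $P(b)=\{x:\langle u_j,x\rangle\le b_j\ \forall j\}$, with $P=P(h)$. Let $\ell_j(b)$ be the signed length cut from the $j$th line by its two neighbours. It is linear in $(b_{j-1},b_j,b_{j+1})$. All the lines touch $P(b)$ exactly when all $\ell_j(b)\ge0$. On this cone,
$$P(b+b')=P(b)+P(b'),\qquad \operatorname{area}P(b)=\tfrac12\sum_jb_j\ell_j(b).$$

For a nonempty finite set $S$, put $b^S_j=\max_{x\in S}\langle u_j,x\rangle$, and let $\hat S=P(b^S)$ be its circumscribed polygon. Define
$$\rho(S)=\max_j\frac{\ell_j(b^S)}{\ell_j(h)},\qquad \rho^*(F)=\max_{\emptyset\ne S\subseteq F}\rho(S).$$
Both are homogeneous of degree one, continuous in the points, and comparable to the diameter. The erosion of $rP$ by $S$ is
$$\mathcal E_S(r)=\{y:y+S\subseteq rP\}=P(rh-b^S).$$

**Lemma 3** (a) *For $r\ge\rho(S)$, the area of $\mathcal E_S(r)$ equals*
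$$q_S(r)=r^2\operatorname{area}P-2r\,\mathrm{V}(P,\hat S)+\operatorname{area}\hat S,$$
*where $\mathrm{V}$ denotes mixed area.*

(b) *If $\rho(S)>0$, this area differs from $q_S(r)$ for all $r<\rho(S)$ close enough to $\rho(S)$.*

(c) *If $d$ is an integer and $\rho(S)\le dn$, then $|\mathcal E_S(rn)\cap\mathbb Z^2|$ is a polynomial of degree at most two in the integer $r\ge d$.*

**Proof:** For $r\ge\rho(S)$ the vector $rh-b^S$ lies in the cone above. This gives (a).

In (c) it gives $\mathcal E_S(rn)=Y+(r-d)nP$, with $Y=\mathcal E_S(dn)$. The map $P'\mapsto|(Y+P')\cap\mathbb Z^2|$ is a valuation on lattice polygons and is invariant under lattice translations. By McMullen's theorem [10], the value of such a valuation at $kP$ is a polynomial of degree at most two in $k=0,1,2,\dots$.

For (b), put $\rho=\rho(S)$ and $Y=\mathcal E_S(\rho)$. If $Y$ has no interior, then $\mathcal E_S(r)$ is empty for $r<\rho$, because $\mathcal E_S(r)+(\rho-r)P\subseteq Y$.

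Otherwise, let $I$ index the sides of $Y$ of positive length. At least one index is missing from $I$. A line $j\notin I$ passes through a vertex of $Y$ where two sides $i,i'\in I$ meet. Thus $u_j=\alpha u_i+\alpha'u_{i'}$ with $\alpha,\alpha'>0$, and $h_j<\alpha h_i+\alpha'h_{i'}$. It follows that constraint $j$ is redundant for $r<\rho$. Just below $\rho$, the area is therefore a quadratic with leading coefficient $\operatorname{area}P'$, where $P'\supsetneq P$ is defined by the constraints of $P$ indexed by $I$.

In both cases the area is, just below $\rho$, a polynomial different from $q_S$. $\square$

Parts (a) and (b) are close to Matheron's Steiner formula for erosions [9]. The next lemma is known and goes back to Kneser; see [2].

**Lemma 4** *For $0<\sigma\le1$, we have $U_\nu(\sigma F)\le U_\nu(F)$.*

**Proof:** Let $Y$ be a convex body with the origin in its interior. Assign each point of $F+Y$ to the nearest point of $F$ in the gauge of $Y$, breaking ties by a fixed order. By the triangle inequality each cell is star-shaped about its point of $F$. Shrinking each cell by $\sigma$ about that point gives $\operatorname{area}(F+\sigma Y)\ge\sigma^2\operatorname{area}(F+Y)$. Take $\sigma Y$ to be a translate of $-rP$. $\square$

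**Definition 4** The **depth** of a nonzero $\delta\in\mathbb R^{\bar R}$ is $0$ if one of $M_0(\delta),M_1(\delta),M_2(\delta)$ is nonzero. Otherwise it is the least $r$ with $\delta(r)\ne0$. For $d\ge0$ put
$$c_d(\nu)=\min\{U_\nu(F):1\le|F|\le3,\ \rho^*(F)=d\}.$$

Thus $c_0=A$. By Lemma 4, the condition $\rho^*(F)=d$ may be replaced by $\rho^*(F)\ge d$. In particular, $c_d$ is nondecreasing in $d$.

**Lemma 5** *Let $\delta$ have depth $d$.*

(a) *If $d\ge1$ and $\rho^*(F)\le d$, then $U_\delta(F)=0$.*

(b) *For every $\nu$ and $\varepsilon>0$, some $F$ with $|F|\le3$ has $U_\delta(F)\ne0$ and $U_\nu(F)<c_d(\nu)+\varepsilon$.*

**Proof:** Put $J(S)=\sum_r\delta(r)\operatorname{area}\mathcal E_S(r)$. By inclusion–exclusion, $U_\delta$ vanishes on all nonempty subsets of a set if and only if $J$ does. If $d\ge1$, then $\delta$ is supported on $r\ge d$ and annihilates quadratics. So (a) follows from Lemma 3(a).

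For (b) with $d\ge1$, take a minimizer in Definition 4 and a subset $S$ with $\rho(S)=d$. For $\sigma>1$ close to $1$, Lemma 3 gives
$$J(\sigma S)=\sigma^2\delta(d)\,\big[\operatorname{area}\mathcal E_S(d/\sigma)-q_S(d/\sigma)\big]\ne0.$$

If $d=0$, take $S=\{0,x\}$ with $x$ parallel to no side of $P$. Then $\hat S$ has interior points, so all three coefficients of $q_S$ are nonzero. For small $\sigma>0$,
$$J(\sigma S)=M_2(\delta)\operatorname{area}P-2\sigma M_1(\delta)\mathrm V(P,\hat S)+\sigma^2M_0(\delta)\operatorname{area}\hat S\ne0.$$
In either case a subset of $\sigma S$ has the required properties. $\square$

## 4 Limits of statistical inference for the DRBRS

We test the $\nu_0$-model against the $\nu_1$-model, where $\nu_0\ne\nu_1$. Let $d$ be the depth of $\delta=\nu_1-\nu_0$. Write $U_s$ for the functional of $(1-s)\nu_0+s\nu_1$, and put
$$c=\min\{c_d(\nu_0),c_d(\nu_1)\}.$$

**Theorem 2** *Under the standing assumptions:*

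(a) $D\le CNt^7e^{-ct}$.

(b) *If $N\ge e^{(c+\varepsilon)t}$ for a fixed $\varepsilon>0$, then $D\to1$. It suffices to look for vacant translates of one set of at most three pixels.*

(c) *If $d\ge1$, the two models have the same $A$ and the same $c_d$, and $A<c<2A$.*

**Proof:** (a) Let $W=V\cap\beta^+$. Only $O(n^2)$ grains meet $\beta^+$, so $\Lambda(W)\le Ct$.

Suppose that $\Lambda(W)\ne0$. We claim that some nonempty $S\subseteq W$ has $\rho(S)\ge dn$. This is trivial for $d=0$. For $d\ge1$, note that
$$\sum_{G\supseteq S}(\mu_1-\mu_0)(G)=\frac t{n^2}\sum_r\delta(r)\,|\mathcal E_S(rn)\cap\mathbb Z^2|.$$
By Lemma 3(c) this vanishes when $\rho(S)\le dn$, so the claim follows from Lemma 1.

Each $\ell_j(b^S)$ is determined by three extreme points of $S$, so we may take $|S|\le3$. Then $U_s(S/n)\ge c$. Rounding $S/n$ to the grid $t^{-1}\mathbb Z^2$ changes $U_s$ by $O(1/t)$ and leaves $O(t^6)$ possibilities. Lemma 2 gives $E_s\Lambda(W)\le Ct^7e^{-ct}$, and Theorem 1 applies.

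(b) By Lemma 5(b), after exchanging the hypotheses if necessary, there are $F$ and $\theta$ with $|F|\le3$ and
$$U_0(F)<\theta<\min\{U_1(F),c+\varepsilon\}.$$
Round $nF$ to a pixel set $K$. Place $\lceil e^{\theta t}\rceil$ translates of $K$ in $B$ so that no grain meets two of them. Their vacancies are independent. By (1), the probability that at least one is vacant tends to $1$ under $\nu_0$ and to $0$ under $\nu_1$.

(c) The equalities follow from Lemma 5(a). A minimizer has two distinct points, so $c>A$. Since $\sum\delta(r)=\sum(r-d)\delta(r)=0$, the vector $\delta$ takes both signs on $r>d$. Hence *both models put weight on radii above $d$*. For a pair $S$ with $\rho(S)=d$, it follows that
$$c\le U_0(S)=2A-\sum_r\nu_0(r)\operatorname{area}\mathcal E_S(r)<2A.\qquad\square$$

Pairs with three equal moments are special, but they govern estimation at every model of full support.

**Corollary 1** *Let $\bar R\ge4$, and let all entries of $\nu$ be positive. Fix a radius $r_0\le\bar R$ and $\varepsilon>0$, and put $d=\min\{r_0,\bar R-3\}$. Consider estimating the size probability $\nu(r_0)/M_0(\nu)$ under the standing assumptions. If $N\le e^{(c_d(\nu)-\varepsilon)t}$, no estimator is consistent throughout a neighbourhood of $\nu$. If $N\ge e^{(c_d(\nu)+\varepsilon)t}$, some estimator is.*

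**Proof:** For the first claim, add to $\nu$ a small multiple of $(1,-3,3,-1)$, placed on the radii $d,\dots,d+3$. This changes the quantity to be estimated, while $D\to0$ by Theorem 2.

For the second, consider the sets $F$ with $|F|\le3$ and $U_\nu(F)<c_d(\nu)+\varepsilon/2$. For each, record the vacant fraction among a constant multiple of $N$ independent translates of the rounded $nF$. By (1), $-t^{-1}$ times its logarithm estimates $U_{\nu'}(F)$ consistently for $\nu'$ near $\nu$.

Suppose that $\delta\ne0$ has $U_\delta(F)=0$ for all these $F$. By Lemma 5(b) its depth exceeds $d$. Having three vanishing moments, it has at least four nonzero entries, so its depth is at most $\bar R-3$. Thus $d=r_0$, and $\delta(r_0)=M_0(\delta)=0$. Therefore $\nu'(r_0)$ and $M_0(\nu')$ are fixed linear combinations of finitely many of the $U_{\nu'}(F)$. $\square$

The third point in Definition 4 cannot be dropped in general.

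**Proposition 1** *Let $P$ be a triangle, and put $\varphi(x)=\operatorname{area}P\cdot\sum_r\nu(r)\,[r^2-(r-x)_+^2]$. Then*
$$c_d(\nu)=A+\min\{\varphi(d),\ 3\varphi(d/2)-\varphi(d)\},$$
*whereas the minimum over pairs is $A+\varphi(d)$.*

**Proof:** Here $\hat S$ is the smallest homothet of $P$ containing $S$, and its ratio is $\rho(S)=\rho^*(S)$. So $\mathcal E_S(r)$ has area $(r-\rho(S))_+^2\operatorname{area}P$. Let a triple $F$, with repetitions allowed, have $\rho(F)=d$. Let $x\le y\le z$ be the values of $\rho$ on its pairs. Inclusion–exclusion gives
$$U_\nu(F)=A+\varphi(x)+\varphi(y)+\varphi(z)-\varphi(d).$$
Two homothets that contain the origin lie in their Minkowski sum, so $x+y\ge d$. The function $\varphi$ is nondecreasing and concave. If $x\ge d/2$, then $\varphi(x)+\varphi(y)+\varphi(z)\ge3\varphi(d/2)$. Otherwise this sum is at least
$$\varphi(x)+2\varphi(d-x)\ge\min\{2\varphi(d),3\varphi(d/2)\}.$$
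The first value is attained by every pair with $\rho=d$. The second is attained by the midpoints of the sides of $dP$. $\square$

**Remark:** The gap $c>A$ comes from defining size by dilation, which makes the grains polygons. Replace the grains by digitized Euclidean discs of radii $rn$. Then (1) and the test in Theorem 2(b) still apply. The area of the union of two discs at distance $x<2r$ has derivative $\sqrt{4r^2-x^2}$, whose even Taylor coefficients are nonzero multiples of $r^{1-2k}$. By the Vandermonde determinant, arbitrarily close pairs separate any two distinct weight vectors. For discs, $N\ge e^{(A+\varepsilon)t}$ therefore always suffices.

### 4.1 The exact order for centrally symmetric structuring elements

**Theorem 3** *Under the standing assumptions, let $d\ge1$, and let $P$ be centrally symmetric with edge vectors $e_1,\dots,e_{2g}$ in cyclic order. Then*
$$c=\min_iU_0(\{0,de_i\}).$$
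*Put $\kappa=2$ if $P$ is a parallelogram and $\kappa=1$ otherwise, and let $\lambda=Nt^\kappa e^{-ct}$. Then $D\le C\lambda$, and $D\to1$ whenever $\lambda\to\infty$.*

**Proof:** In this proof $c$ denotes the displayed minimum. Once both assertions about $D$ are proved, comparison with Theorem 2 shows that it equals the earlier $c$. For a vector $k=(k_1,\dots,k_g)$ put
$$Z_k=\sum_{i=1}^g[0,k_ie_i],\qquad \operatorname{area}Z_k=\sum_{i<j}k_ik_j\,|\det(e_i,e_j)|.\tag{2}$$
Then $rP$ is a lattice translate of $Z_{(r,\dots,r)}$.

*Step 1: Pairs of points.* Every vector can be written $v=\alpha e_j+\alpha'e_{j+1}$ with $\alpha,\alpha'\ge0$. No side normal has inner products of strictly opposite signs with two consecutive edges. Hence $\{0,v\}$ has the same support numbers as the parallelogram $[0,\alpha e_j]+[0,\alpha'e_{j+1}]$, and
$$\rho(\{0,v\})=\max(\alpha,\alpha').$$
In particular, $U_s(\{0,de_j\})$ does not depend on $s$, by Lemma 5(a).

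It also follows that the erosion of $Z_k$ by $\{0,v\}$ shrinks as $\alpha$ and $\alpha'$ grow. If $\max(\alpha,\alpha')\le\min_ik_i$, this erosion is a translate of the polygon obtained by lowering the two corresponding coordinates of $k$ by $\alpha$ and $\alpha'$.

Thus $U_s(\{0,v\})$ is nondecreasing in $\alpha$ and $\alpha'$. Both models have weight above $d$. By (2), both partial derivatives are therefore at least $\gamma$ on $[d,d+\frac12]\times[0,\frac12]$, and likewise with the roles exchanged. We obtain
$$U_s(\{0,v\})\ge c+\gamma\min\big\{1,\min_j\|v-de_j\|\big\}\quad\text{whenever }\rho(\{0,v\})\ge d.\tag{3}$$

*Step 2: Reduction to second differences.* Fix $W\subseteq\beta^+$. Let $\chi(T)$ be the sign of $w_W(T)$, with $\chi(\emptyset)=0$. For integer vectors $k$ with all $k_i\ge d$, define
$$\Phi(k)=\sum_{z\in\mathbb Z^2}\chi\big(W\cap(z+nZ_k)\big),\qquad\text{so that}\qquad\Lambda(W)=\frac t{n^2}\sum_{r\ge d}\delta(r)\,\Phi(r,\dots,r).$$

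Fix $i$ and $k$. Write $Z=Z_k$ and $Z^\pm=Z+[0,\pm e_i]$. Let $Y^\pm$ be the closure of $Z^\pm\setminus Z$. The second forward difference $\nabla_i^2\Phi(k)$ is a sum over $z$ of four values of $\chi$. They belong to the polygons $Z^+\cup Z^-$, $Z^+$, $Z^-$ and $Z$, with signs $+,-,-,+$. They cancel unless $W$ meets both $z+nY^-$ and $z+nY^+$. Hence
$$|\nabla_i^2\Phi(k)|\le4\Gamma_{i,k},\qquad\Gamma_{i,k}=\big|\{z:W\text{ meets both }z+nY^-\text{ and }z+nY^+\}\big|.$$

We claim that
$$\rho(\{x,y\})\ge\min_jk_j\qquad\text{for }x\in Y^-,\ y\in Y^+.\tag{4}$$
By continuity we may take $x,y$ to be interior points. Consider the area of the erosion of $Z_k$ by $\{x,y\}$. Its second difference in $k_i$ is the measure of the translations that put one point in $Z^-\setminus Z$ and the other in $Z^+\setminus Z$. This measure is positive. If (4) failed, Step 1 and (2) would make the area affine in $k_i$, a contradiction.

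Choose a constant integer $L\ge\bar R$ with $\rho(S)<Ln$ for all nonempty $S\subseteq\beta^+$. By (4), all $\nabla_i^2\Phi$ vanish where $\min_jk_j\ge L$. There $\Phi$ agrees with a polynomial $\Psi$ that is affine in each variable.

By Möbius inversion, $\chi(W\cap G)$ is a linear combination of the indicators of $S\subseteq G$, over nonempty $S\subseteq W$. Lemma 3(c) then shows that $\Phi(r,\dots,r)$ has degree at most two for $r\ge L$. So the polynomial $\Psi(r,\dots,r)$ has degree at most two, and $\delta$ annihilates it.

The difference $\Theta=\Phi-\Psi$ vanishes on $\{L,L+1\}^g$ and satisfies
$$\Theta(k)=2\Theta(k+1_i)-\Theta(k+2\cdot1_i)+\nabla_i^2\Phi(k),$$
where $1_i$ is the $i$th unit vector. Downward induction on the box $\{d,\dots,L+1\}^g$ now gives
$$\Lambda(W)\le\frac{Ct}{n^2}\sum_{i}\ \sum_{k\in\{d,\dots,L+1\}^g}\Gamma_{i,k}.\tag{5}$$

*Step 3: The lower bound.* Fix $i,k$ in (5). Let $\Omega$ be the set of $(x,y)\in Y^-\times Y^+$ with $y-x=de_j$ for some $j$.

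The sets $Y^\pm$ lie on opposite sides of $Z$, in the strip bounded by its two sides parallel to $e_i$. A segment from $Y^-$ to $Y^+$ therefore contains a full chord of $Z$. The length of the chords parallel to $e_j$ is a concave, symmetric function of their position. At the two sides parallel to $e_j$ it is at least $d\|e_j\|$. It is strictly larger in between, unless $Z$ is a parallelogram.

Thus for $(x,y)\in\Omega$ the segment $[x,y]$ is a shortest chord in its direction. It follows that $\Omega$ is finite if $\kappa=1$, and lies in finitely many segments if $\kappa=2$.

The set $Y^-\times Y^+$ is a finite union of convex polytopes. On a polytope, the distance to the zero set of an affine map is at most a constant times the norm of its value, provided that this zero set is nonempty [5]. If it is empty, the norm is bounded below. So (3) and (4) give
$$U_s(\{x,y\})\ge c+\gamma\operatorname{dist}\big((x,y),\Omega\big)\qquad\text{on }Y^-\times Y^+,$$
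where the distance is read as $1$ if $\Omega=\emptyset$.

Take maximal $1/t$-separated subsets of $Y^-$ and $Y^+$, and apply Lemma 2 to each pair $(x,y)$ drawn from them. For every $z$, the probability that $V$ meets both $z+nY^-$ and $z+nY^+$ is at most
$$Ce^{-ct}\sum_{x,y}e^{-\gamma t\operatorname{dist}((x,y),\Omega)}\le Ct^{\kappa-1}e^{-ct}.$$
Only $O(n^2)$ values of $z$ can contribute to $\Gamma_{i,k}$. By (5), $E_s\Lambda(V\cap\beta^+)\le Ct^\kappa e^{-ct}$. Theorem 1 yields $D\le C\lambda$.

*Step 4: A correlation estimate.* Let $e$ be an edge attaining $c$, and put $F=\{0,de\}$. Then
$$U_s(F\cup(F+x))\ge c+\gamma\min(1,\|x\|).$$
Indeed, $Y=F-rP$ contains a rectangle of fixed width whose length, in the direction of $x$, is $\min(\gamma,\|x\|)$. Move each point of it by the least positive integer multiple of $x$ that takes the point out of $Y$. Up to a null set, this is an area-preserving injection into $(Y+x)\setminus Y$.

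Now let $K$ have bounded cardinality, with $K/n$ within Hausdorff distance $O(1/t)$ of $F$. By (1), under either hypothesis,
$$Q\big((v+K)\cup(v'+K)\big)\le C\exp\big(-ct-\gamma t\min(1,\|v-v'\|/n)\big).\tag{6}$$

Assume that $\lambda\to\infty$. We construct a count with variance $O(\lambda)$ whose two means differ by at least $\gamma\lambda$. Chebyshev's inequality then gives $D\to1$. In both constructions, the events at positions more than $Cn$ apart are independent.

*Step 5: Parallelograms.* Put $\tau=\lceil n/t\rceil$ and $K=\{0,(dn+\tau)e\}$. Count the $v\in\tau\mathbb Z^2$ with $v+K\subseteq V$. There are $(1+o(1))Nt^2$ candidates. For $j=0,1$ we have
$$U_j(\{0,\alpha e\})=\operatorname{area}P\cdot\sum_r\nu_j(r)\,r\,(r+\min(r,\alpha)).$$
By (1), the mean count is $(e^{-\xi_j}+o(1))\lambda$, where $\xi_j=\operatorname{area}P\cdot\sum_{r>d}r\nu_j(r)$. Since $M_1(\delta)=0$,
$$\xi_1-\xi_0=-d\,\delta(d)\operatorname{area}P\ne0.$$
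The sum of (6) over $v'\in\tau\mathbb Z^2$ within $Cn$ of $v$ is $O(e^{-ct})$. So the variance is $O(\lambda)$.

*Step 6: Other polygons.* Here we count pairs of exposed corners, a variant of the tangent points of [11]. For a vertex $a$ of $P$, put $S_a=\{a-x:x\in H,\ x\ne a\}$.

A grain $z+mH$ that contains $v$ misses $v+S_a$ if and only if $v=z+ma$. Indeed, write $v-z$ as a sum of $m$ points of $H$. If some summand differs from $a$, replacing it by $a$ gives a point of the grain in $v+S_a$. The converse holds because $a$ is a vertex.

Let the edge $e$ run from $a$ to $a'$, and put $K=S_a\cup(dne+S_{a'})$. Count the pixels $v$ for which $v$ and $v+dne$ are covered and $v+K$ is vacant, all within $B$. There are $(1+o(1))Nn^2$ candidates.

Given that $v+K$ is vacant, the grains missing it remain independent, with their original probabilities. The event requires a grain with its $a$-corner at $v$, and a grain with its $a'$-corner at $v+dne$. There are at most $\bar R$ candidates for each. Exactly one grain does both; it has radius $dn$ and misses $v+K$. So the event has probability
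$$Q_j(K)\,\big[t\nu_j(d)/n^2+O(t^2/n^4)\big].$$
The mean count is therefore $(\nu_j(d)+o(1))\lambda$, and $\nu_0(d)\ne\nu_1(d)$.

The events at $v\ne v'$ together require two distinct grains, with $a$-corners at $v$ and $v'$. Their joint probability is at most $Ct^2/n^4$ times the right side of (6). Its sum over $v'$ within $Cn$ of $v$ is $O(e^{-ct}/n^2)$. So the variance is again $O(\lambda)$. $\square$

**Example:** Let $\nu_0$ put weights $\frac14,\frac34$ on the radii $d,d+2$. Let $\nu_1$ put weights $\frac34,\frac14$ on $d+1,d+3$. The models have no grain size in common, so one fully visible grain would decide between them. Both have $M_0=1$, $M_1=d+\frac32$ and $M_2=d^2+3d+3$. For the $3\times3$ square, Theorem 3 gives the critical size $N\asymp t^{-2}e^{ct}$, with
$$\frac cA=1+\frac{d(d+3/2)}{d^2+3d+3}.$$
This tends to $2$ as $d\to\infty$, so the constant $2$ in Theorem 2(c) is best possible. For a triangle and $d=1$, Proposition 1 gives $c/A=39/28$, while the minimum over pairs is $44/28$.

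## 5 Conclusions

Under heavy overlap and fine resolution, the testing problem of [14] has a threshold in the image size. Below it, no refinement of the skeleton rule can succeed, whatever its computational cost. Above it, counting a simple pixel pattern is enough. We have found the exponent of this threshold for every two-dimensional convex structuring element. For centrally symmetric elements and models with three equal moments, we have found its exact order. We have not determined the polynomial factor in the remaining cases. Nor have we treated resolutions with $n/t$ bounded, or the extra information at the border when germs are confined to the window.
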